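# A short proof that ECM with information-orthogonal search directions has the rate of EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sexton and Swensen showed that, at a regular limit point, an ECM algorithm has the same matrix rate of convergence as EM if its search directions span the parameter space and those of different CM-steps are orthogonal with respect to the complete-data information. This note proves the theorem from first-order calculus, for any number of CM-steps, of any dimensions, with linear or nonlinear constraints. Meng's formula for the rate of ECM is not assumed, and comes out as a by-product. The large-sample version is also proved, under explicit nondegeneracy conditions on the information.

**Keywords:** EM algorithm, ECM algorithm, conjugate directions, orthogonal parameters, rate of convergence.

## 1 Introduction

Each iteration of the EM algorithm of Dempster, Laird and Rubin (1977) (hereafter DLR) maximizes an expected complete-data log-likelihood. When that maximization is hard, the ECM algorithm of Meng and Rubin (1993) substitutes several constrained maximizations, the CM-steps. It is then natural to ask whether anything is lost in the rate of convergence.

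Sexton and Swensen (1999, 2000) (hereafter SS) showed, under the usual regularity conditions, that nothing is lost if different CM-steps search in directions that are orthogonal with respect to the complete-data information. Their proof, the only one I know, takes as given the rate formula of Meng (1994). Three preliminary observations express the constraint gradients through the search vectors, and a matrix calculation then shows that a product in Meng's formula vanishes. My references to SS are to the 1999 version; I have not seen the journal version.

The proof below measures each CM iterate from *the point to which EM would have moved*, instead of from the limit point. The EM update maximizes the very function on which all the CM-steps work, so the missing information never enters. To first order, a CM-step simply deletes the part of the remaining discrepancy that lies in its own search space. If these spaces are orthogonal and span, nothing remains after one cycle.

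The ingredients have a history. Finite termination on a quadratic is the classical property of conjugate directions (Hestenes and Stiefel (1952), Luenberger (1989)), and it was the motivation of SS. Products of projections are the standard description of subspace correction methods; see Xu (1992). For a single fixed objective, Oseledets, Rakhuba and Uschmajew (2018, Theorem 2.3 and Remark 2.6) obtain such a product by differentiating each step, and note that it vanishes for an orthogonal splitting in two. Comparing an inexact M-step with the exact one is familiar from the EM gradient algorithm; see Lange (1995) and Neath (2012). What is offered here is the use of that comparison to shorten the proof for ECM.

Section 2 fixes notation and assumptions, and section 3 contains the proofs. Two examples follow in section 4, and section 5 concludes.

## 2 Background material

### 2.1 The EM and ECM algorithms

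Let $L_{COM}$ be the complete-data log-likelihood, with parameter in $\mathbb R^p$, and put

$$Q(x\mid\lambda)=E\big(L_{COM}(x)\mid Y_{OBS};\lambda\big).$$

From the current value $\lambda$, EM moves to a maximizer $z=M^{EM}(\lambda)$ of $Q(\cdot\mid\lambda)$.

ECM uses given vector functions $g_1,\dots,g_S$. It sets $x_0=\lambda$, and for $s=1,\dots,S$ takes $x_s$ to maximize $Q(x\mid\lambda)$ subject to $g_s(x)=g_s(x_{s-1})$. Its update is $M^{ECM}(\lambda)=x_S$.

### 2.2 The rate of convergence

The *matrix rate* of an iteration $M$ at a fixed point $\lambda^*$ is its Jacobian $DM$ there. Jacobians act here on column vectors, so they are the transposes of those in SS.

Let $\lambda^*$ be an interior point of the parameter space. The *search space* of step $s$ is $V_s=\ker Dg_s(\lambda^*)$. Its *search vectors* are the columns of a matrix $d_s$, and form a basis of $V_s$. The following conditions are assumed.

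- **(R1)** The Hessian of $Q(x\mid\lambda)$ in $x$ is jointly continuous near $(\lambda^*,\lambda^*)$. Its value at that point is $-I_{COM}$, where the complete-data information $I_{COM}$ is positive definite.
- **(R2)** Each $g_s$ is continuously differentiable near $\lambda^*$, each $Dg_s(\lambda^*)$ has full row rank, and $V_1+\dots+V_S=\mathbb R^p$.
- **(R3)** The points $z,x_1,\dots,x_S$ equal $\lambda^*$ when $\lambda=\lambda^*$, and tend to $\lambda^*$ as $\lambda\to\lambda^*$. The map $M^{EM}$ is differentiable at $\lambda^*$.

These spell out the setting of SS. Their formula (8) linearizes every step at $\lambda^*$ and contains inverses that require the rank conditions, and their Observation 2 uses the spanning condition. Differentiability of $M^{ECM}$, which they assume, will be proved.

One further fact is needed, for the large-sample result only. Suppose that $\lambda^*$ is a local maximum of the observed likelihood, and that the model is smooth enough to be differentiated twice under the integral sign. Then, by DLR (section 3),

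$$I-DM^{EM}=I_{COM}^{-1}I_{OBS},\qquad 0\preceq I_{OBS}\preceq I_{COM},\tag{1}$$

where $I_{OBS}$ is the observed information and $\preceq$ is the positive semidefinite order.

## 3 Main result

Give $\mathbb R^p$ the inner product $\langle u,v\rangle=u^TI_{COM}v$, with length $|\cdot|$ and operator norm $\|\cdot\|$. Let $\Pi_s$ be the orthogonal projection on $V_s$ in this inner product, and put

$$R=(I-\Pi_S)\cdots(I-\Pi_1).$$

**Observation.** *Under (R1)–(R3), as $\lambda\to\lambda^*$,*

$$M^{ECM}(\lambda)-M^{EM}(\lambda)=R\big(\lambda-M^{EM}(\lambda)\big)+o(|\lambda-\lambda^*|).\tag{2}$$

*Proof.* Change coordinates linearly so that $I_{COM}=I$, and put $\delta=\max_{0\le s\le S}|x_s-z|$.

Since $g_s(x_s)=g_s(x_{s-1})$, we have $Dg_s(\lambda^*)(x_s-x_{s-1})=o(\delta)$. The kernel of this matrix is $V_s$, so

$$(I-\Pi_s)(x_s-x_{s-1})=o(\delta).\tag{3}$$

The gradient of $Q(\cdot\mid\lambda)$ vanishes at $z$, so by (R1) its value at $x_s$ is $z-x_s+o(\delta)$. As $x_s$ is a constrained maximum, this gradient is orthogonal to $\ker Dg_s(x_s)$. By full rank, the projection on that kernel tends to $\Pi_s$. Hence

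$$\Pi_s(x_s-z)=o(\delta).\tag{4}$$

Adding (3) and (4) gives

$$x_s-z=(I-\Pi_s)(x_{s-1}-z)+o(\delta),\tag{5}$$

and therefore $x_S-z=R(\lambda-z)+o(\delta)$. Projections do not increase length, so (5) also gives $\delta\le|\lambda-z|+o(\delta)$. Thus $\delta=O(|\lambda-z|)$, which is $O(|\lambda-\lambda^*|)$ by (R3). ∎

The main theorem of SS, their Proposition 1, follows.

**Proposition 1.** *Assume (R1)–(R3). If $d_j^TI_{COM}d_k=0$ for all $j\ne k$, then $M^{ECM}$ is differentiable at $\lambda^*$ and*

$$DM^{ECM}=DM^{EM}.$$

*Proof.* The spaces $V_s$ are mutually orthogonal and span $\mathbb R^p$, so $R=I-\sum_s\Pi_s=0$. By (2), the two maps differ by $o(|\lambda-\lambda^*|)$. ∎

Whether or not the search spaces are orthogonal, (2) shows that $DM^{ECM}$ exists and that

$$DM^{ECM}-DM^{EM}=R\,(I-DM^{EM}).\tag{6}$$

This is the formula of Meng (1994), written with projections.

Orthogonality often holds only in the limit of many observations. SS treat this case in their Proposition 2, referring for the proof to the exact case. Their statement lists no nondegeneracy condition, but Example 2 below shows that one is needed, so it is made explicit here. In what follows $p$ and $S$ are fixed, while $\lambda^*$, $I_{COM}$, the $d_s$ and the norm $\|\cdot\|$ may depend on the sample of size $n$.

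**Proposition 2.** *Assume (R1)–(R3) and (1) for each $n$, and put $G_{jk}=n^{-1}d_j^TI_{COM}d_k$. Suppose that $G_{jk}\to0$ in probability for $j\ne k$, and that each $G_{ss}^{-1}$ is bounded in probability. Then*

$$\|DM^{ECM}-DM^{EM}\|\to0\quad\text{in probability}.$$

*If the condition number of $I_{COM}$ is bounded in probability, the same holds in every fixed matrix norm.*

*Proof.* Let $\rho=\max_{j\ne k}\|\Pi_j\Pi_k\|$. The columns of $n^{-1/2}d_sG_{ss}^{-1/2}$ are an orthonormal basis of $V_s$. Hence $\|\Pi_j\Pi_k\|$ is the largest singular value of $G_{jj}^{-1/2}G_{jk}G_{kk}^{-1/2}$, and $\rho\to0$ in probability. By (1), $\|I-DM^{EM}\|\le1$. In view of (6), it is enough to show that $\|R\|\le S^2\rho$ whenever $S\rho\le3/4$.

In the product $\Pi_sR$, delete the factors $I-\Pi_S,\dots,I-\Pi_{s+1}$ in turn. Each deletion changes the product by at most $\rho$ in norm, and what is left begins with $\Pi_s(I-\Pi_s)=0$. So $\|\Pi_sR\|\le(S-s)\rho$.

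Now let $|h|=1$, and write $y=Rh=\sum_sy_s$ with $y_s\in V_s$. Then

$$|y|^2\ge\sum_s|y_s|^2-\rho\sum_{j\ne k}|y_j||y_k|\ge(1-S\rho)\sum_s|y_s|^2,$$

so $|y_s|\le2|y|$ for every $s$. Consequently

$$|y|^2=\sum_s\langle y_s,\Pi_sRh\rangle\le2|y|\sum_s(S-s)\rho\le S^2\rho\,|y|,$$

as required. For the last assertion, the Euclidean operator norm is at most $\|\cdot\|$ times the square root of the condition number of $I_{COM}$. ∎

Both boundedness conditions hold in the situation SS discuss, where the search vectors are fixed and $n^{-1}I_{COM}$ converges in probability to a nonsingular expected information matrix.

## 4 Examples

The first example applies the argument to search vectors that change during the iteration. The second concerns the hypotheses of Proposition 2.

**Example 1: Updated search vectors.** Since $I_{COM}$ is unknown at the outset, SS suggest recomputing the search vectors as the algorithm proceeds. Suppose that step $s$ maximizes over $x_{s-1}+\operatorname{span}d_s(\lambda)$, where $d_s(\lambda)\to d_s$ as $\lambda\to\lambda^*$. Assume (R1) and (R3), and that the columns of $d_1,\dots,d_S$ together form a basis of $\mathbb R^p$.

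The step $x_s-x_{s-1}$ lies in $\operatorname{span}d_s(\lambda)$, and the gradient at $x_s$ is orthogonal to this space. The projection on it tends to $\Pi_s$. So (3) and (4) hold, and with them Proposition 1, although no functions $g_s$ have been specified.

For instance, with two parameters let $H$ be the Hessian of $Q(\cdot\mid\lambda)$ at $\lambda$, and take

$$d_1=(1,0)^T,\qquad d_2(\lambda)=(-H_{12}/H_{11},\,1)^T.$$

By (R1) these vectors have $I_{COM}$-orthogonal limits. This is the scheme SS propose for the gamma model.

**Example 2: A normal model with bounded information.** Let $Y_i\sim N_2(\lambda,2^iA^{-1})$, $i=1,\dots,n$, be independent and fully observed, where

$$A=\begin{pmatrix}1&a\\a&1\end{pmatrix},\qquad 0<a<1.$$

Let the two CM-steps update the two coordinates. Here $I_{COM}=(1-2^{-n})A$, so $G_{12}\to0$.

EM reaches the maximum in one step, and $DM^{EM}=0$. One ECM cycle sends the error $(e_1,e_2)$ to $(-ae_2,a^2e_2)$, so $DM^{ECM}$ has the eigenvalue $a^2$ for every $n$. The condition on $G_{ss}^{-1}$ in Proposition 2 therefore cannot be dropped.

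## 5 Concluding remarks

The theorem of SS rests on two facts about a CM-step: to first order it moves within its search space, by (3), and it ends with no discrepancy from the EM update in that space, by (4). Proposition 1 needed no formula for either rate matrix and no derivative of an individual CM-step. Nor did it use that $Q$ is a conditional expectation, so it holds for any surrogate function satisfying (R1)–(R3).
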